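\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pf}[1]{\medskip\noindent{\bf Proof of #1}\quad}{\hfill$\blacksquare$\medskip}
\begin{document}

\begin{center}
{\sc \Large The Resolution Limit for Reusing\\[2pt] a Sample after PCA}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Principal Component Analysis (PCA) is routinely computed on the very sample that is then passed to a nonparametric method, so that the projected observations are dependent. We determine the scale below which this dependence matters. The data lie in a Hilbert space, have covariance $\Gamma$, and satisfy a moment condition met, after rescaling, by all bounded and all Gaussian variables. A fixed number of components, with eigenvalues above a fixed level, is retained. We prove that if
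$$\log\det(I+\Gamma/h_n)=o(n),$$
then the projected sample and a new projected point can be coupled with their counterparts under an independent PCA, by altering $o(n)$ observations and moving the others by $o(h_n)$. Neither a density nor an eigengap is needed. When $\Gamma$ has rank at least two and the level is small enough, the condition is also necessary for this to hold uniformly over the distributions whose eigenvalues are dominated by those of $\Gamma$. It always allows $h_n=1/n$, whereas perturbation bounds for the projector stop at $n^{-1/2}$. As an application, for bounded data, the PCA-kernel regression estimate with a compactly supported Lipschitz kernel obeys the stochastic $L_1$ bound of an independent sample, up to a term of order $\sqrt{\log n/n}$. In contrast, Stone's theorem fails after PCA in infinite dimension. For any $k_n=o(n)$ and $\varepsilon>0$, there is a compactly supported distribution for which the $k_n$-nearest neighbor rule has limiting error $0$ after an independent PCA, and at least $1-\varepsilon$ after a PCA of its own sample.
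\end{abstract}

\section{Introduction}
Local averaging is the simplest way to estimate a regression function, and its theory in $\R^d$ asks almost nothing of the distribution. Stone \cite{Stone} proved that the nearest neighbor rule is consistent whatever the law of the data, and kernel estimates share this property. The monographs of Devroye et al. \cite{DGL} and Gy\"orfi et al. \cite{GKKW} give an account of this distribution-free theory.

For curves and images, whose dimension is large or infinite (Ferraty and Vieu \cite{FV}), one usually reduces the data to a few coordinates before averaging. If the basis is fixed in advance, as in Biau et al. \cite{BBW}, the reduced observations remain independent and the classical theory applies. Most often, however, the basis is learned from the same observations by Principal Component Analysis (PCA).

To be specific, let $(\mathcal F,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be a separable Hilbert space, and let $\mathcal D_n=((\bX_i,Y_i))_{1\le i\le n}$ consist of independent copies of an $\mathcal F\times\R$-valued pair $(\bX,Y)$, where $\bX$ is centered with law $\mu$. The covariance operator and its empirical version are
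$$\Gamma=\E[\langle\bX,\cdot\rangle\bX]\quad\mbox{and}\quad\Gamma_n=\frac1n\sum_{i=1}^n\langle\bX_i,\cdot\rangle\bX_i .$$
Let $\Pi_D$ and $\hat\Pi_D$ be the orthogonal projectors on their first $D$ eigenvectors. Given a kernel $K$ and a bandwidth $h$, the PCA-kernel estimate of $r(\bx)=\E[Y|\bX=\bx]$ is
\begin{equation}\label{nw}
\hat r_n^D(\bx)=\frac{\sum_{i=1}^nY_iK(\|\hat\Pi_D(\bx-\bX_i)\|/h)}{\sum_{i=1}^nK(\|\hat\Pi_D(\bx-\bX_i)\|/h)},
\end{equation}
with $0/0=0$. Two things separate it from an ordinary kernel estimate. The points $\hat\Pi_D\bX_i$ are dependent, and they are not distributed like the projection of a new observation.

This difficulty was put forward by Biau and Mas \cite{BM}, whose paper is our starting point. They compare (\ref{nw}) with the pseudo-estimate in which $\Pi_D$ replaces $\hat\Pi_D$. For bounded data with distinct leading eigenvalues, and under local regularity conditions, they bound the mean squared difference by $\mathcal O(\log(nh^2)/(nh^2))$, which is negligible when $D>2$. Forzani et al. \cite{FRS} obtain the limit law of the pseudo-estimate for any root-$n$ consistent estimate of a sufficient reduction in $\R^d$. They assume a smooth density and, when $D=1$, that $nh^2\to\infty$. Eckstein et al. \cite{EIT} treat kernel ridge regression after PCA by a stability argument, and Mammen et al. \cite{MRS} give expansions for smoothers of generated covariates. All these works start from the estimation error of the first stage, which for PCA is of order $n^{-1/2}$. In another direction, scores of sample points and of new points are known to differ when the dimension grows with $n$ (Lee et al. \cite{LZW}, Abrahamsen and Hansen \cite{AH}, Jung \cite{Jung}). Moscovich and Rosset \cite{MR} show that unsupervised preprocessing can bias cross-validation.

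Below the scale $n^{-1/2}$, no distribution-free comparison with $\Pi_D$ is possible. Take $\bX=(\sigma_1/2,\sigma_2/4)$ with independent random signs, $Y=\sigma_2$ and $D=1$. Then $\Pi_1\bX$ is independent of $Y$. The empirical axis, however, is tilted by an angle of order $n^{-1/2}$, and a smoother with $h=o(n^{-1/2})$ recovers $Y$. This has nothing to do with dependence, since it also occurs when the PCA is run on a separate sample. To isolate the effect of dependence, we therefore compare the actual procedure with {\it sample splitting}, in which the PCA is run on an independent sample of the same size. In that case the projected observations are conditionally independent, and the classical theory is available.

We prove that, for a fixed number of components with eigenvalues bounded away from zero and under a single moment condition, the two procedures are equivalent at resolution $h_n$ as soon as
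\begin{equation}\label{crit}
\log\det(I+\Gamma/h_n)=o(n).
\end{equation}
Conversely, if $\Gamma$ has rank at least two, (\ref{crit}) is necessary for the equivalence to be uniform over the distributions whose eigenvalues are dominated by those of $\Gamma$ (Theorem \ref{main}). For eigenvalues of order $j^{-\alpha}$ the limit is $h_n\asymp n^{-\alpha}$, and $h_n=1/n$ is admissible for every $\Gamma$. For bounded data and compactly supported Lipschitz kernels, it follows that the stochastic error of the PCA-kernel estimate vanishes under the usual condition $nh^D\to\infty$, for every $D\geq1$ (Theorem \ref{reg}). The nearest neighbor rule has no smallest scale. We show that in infinite dimension PCA can make it wrong almost all the time, even with one component and noiseless labels (Theorem \ref{knn}).

Our method is to replace the empirical PCA by a blurred copy which has nearly the same scores but carries little information on the sample. Controlling data reuse by mutual information is an idea of Russo and Zou \cite{RZ} and Xu and Raginsky \cite{XR}. Noisy or compressed copies of an algorithm were used for this purpose by Neu et al. \cite{Neu} and Sefidgaran et al. \cite{Sef}, and the passage from information to a coupling is due to Marton \cite{Marton}. Section 2 builds the coupling, Section 3 establishes the criterion (\ref{crit}), and Section 4 deals with kernel and nearest neighbor rules. The longer computations are gathered in Section 5.

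\section{A coupling for PCA scores}
Let $\lambda_1\ge\lambda_2\ge\hdots$ be the eigenvalues of $\Gamma$, with orthonormal eigenvectors $\be_j$. The corresponding quantities for $\Gamma_n$ are $\hat\lambda_j$ and $\hat\be_j$. Eigenvalues may be multiple, and the $\hat\be_j$ are chosen as fixed measurable functions of $\Gamma_n$. The Euclidean norm of $\R^D$ is written $|\cdot|$.

\medskip
\noindent\textbf{Assumption $\mathbf M$}\quad $\E\|\bX\|^2<\infty$ and, for all $\bu\in\mathcal F$,
$$\E\left[\|\bX\|^2\langle\bX,\bu\rangle^2\right]\le\langle\Gamma\bu,\bu\rangle .$$

This holds if $\|\bX\|\le1$, and also if $\bX$ is Gaussian with $\E\|\bX\|^2\le1/3$. Summing over a basis gives $(\mbox{tr}\,\Gamma)^2\le\E\|\bX\|^4\le\mbox{tr}\,\Gamma$, so that $\mbox{tr}\,\Gamma\le1$.

Fix an integer $D\ge1$ and a level $\tau\in(0,1]$. The score map $\hat T:\mathcal F\to\R^D$ is
$$\hat T\bx=\left(\langle\hat\be_k,\bx\rangle\one_{\{\hat\lambda_k\ge\tau\}}\right)_{1\le k\le D}.$$
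The level only serves to discard components with a tiny variance. If $\lambda_D\ge2\tau$, Weyl's and Chebyshev's inequalities give
\begin{equation}\label{level}
\Prob(\hat\lambda_D<\tau)\le\frac{\E\|\bX\|^4}{n\tau^2}\le\frac1{n\tau^2}.
\end{equation}
Outside this event $\hat T\bx$ is the ordinary vector of scores, and $|\hat T\bx|=\|\hat\Pi_D\bx\|$.

Let $(\bX_0,Y_0)$ be a new observation. We compare the two vectors
$$Z_i=(\hat T\bX_i,Y_i)\quad\mbox{and}\quad Z_i^*=(T^*\bX_i^*,Y_i^*),\qquad 0\le i\le n,$$
where the $(\bX_i^*,Y_i^*)$ are independent copies of $(\bX,Y)$, and $T^*$ is independent of them and distributed as $\hat T$. The first vector describes sample reuse and the second sample splitting. Given $T^*$, the $Z_i^*$ are independent and identically distributed. For $z=(w,y)$ and $z'=(w',y')$ in $\R^D\times\R$, put
$$\rho_h(z,z')=\min\left(1,\frac{|w-w'|}h+\one_{\{y\ne y'\}}\right).$$
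The distance between reuse and splitting at resolution $h$ is
$$\delta_n(h)=\inf\ \E\left[\rho_h(Z_0,Z_0^*)+\frac1n\sum_{i=1}^n\rho_h(Z_i,Z_i^*)\right],$$
where the infimum is over all couplings of the two vectors. Thus $\delta_n(h_n)\to0$ means that one passes from one vector to the other, with probability tending to one, by altering $o(n)$ sample pairs and moving the other scores, the new one included, by $o(h_n)$.

Our bounds are expressed through
$$L(h)=\log\det(I+\Gamma/h)=\sum_{j\ge1}\log(1+\lambda_j/h)$$
and
$$\kappa=\kappa_n(h)=D\left(L(\tau h)+d_\tau\log n\right),\qquad d_\tau=\#\{j:\lambda_j>\tau/2\}.$$
Since $d_\tau\le2/\tau$, concavity of the logarithm gives
\begin{equation}\label{kappa}
\kappa_n(h)\le D\tau^{-1}\left(L(h)+2\log n\right).
\end{equation}
Note also that $hL(h)\le1$, and that $hL(h)\to0$ as $h\to0$ by dominated convergence.

The following lemma, proved in Section 5, provides the blurred copy of $\hat T$. We write $\mathrm{KL}$ for the Kullback-Leibler divergence and $\mathcal I$ for the mutual information.

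\begin{lem}\label{blur}
Suppose that Assumption $\mathbf M$ holds and $0<h\le1/2$. There is a random linear map $T':\mathcal F\to\R^D$, which is a function of $\hat T$ and of auxiliary variables independent of all the observations, such that:
\begin{itemize}
\item[$(i)$] $\mathcal I(T';\mathcal D_n)\le2\kappa$.
\item[$(ii)$] For $0\le i\le n$, one has $|(\hat T-T')\bX_i|\le h(U_i+V_i)$, where $U_i,V_i\ge0$,
$$\E U_i^2\le\frac{8\kappa}n,\qquad\E V_i\le\frac{3\kappa}{nD}\qquad\mbox{and}\qquad V_0=0.$$
\end{itemize}
\end{lem}

This leads to a bound which holds for every $n$, with absolute constants.

\begin{theo}\label{coupling}
Suppose that Assumption $\mathbf M$ holds. For all $n,D\ge1$, $0<\tau\le1$ and $0<h\le1/2$,
$$\delta_n(h)\le16\sqrt{\frac{\kappa_n(h)}n}.$$
The bound is achieved by a coupling in which $(\bX_0,Y_0)=(\bX_0^*,Y_0^*)$ is independent of $(\hat T,T^*)$.
\end{theo}

\begin{pf}{Theorem \ref{coupling}}
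Put $\epsilon=\sqrt{\kappa/n}$. We may assume $\epsilon\le1$, since every coupling has cost at most $2$. Let $O_i=(\bX_i,Y_i)$, let $P$ be the law of $O_i$, and let $P_i$ be its conditional law given $(T',O_1,\hdots,O_{i-1})$.

Following Marton \cite{Marton}, we generate the variables in a new order. Draw $T'$ first. For $i=1,\hdots,n$, given $T'$ and the previous pairs, draw $(O_i,O_i^*)$ from the maximal coupling of $P_i$ and $P$. Then $(T',\mathcal D_n)$ has its original law, and $\hat T$ is computed from $\mathcal D_n$. The conditional law of each $O_i^*=(\bX_i^*,Y_i^*)$ is $P$, so these variables form an independent sample, independent of $T'$. By Pinsker's inequality, Jensen's inequality and the chain rule,
$$\frac1n\sum_{i=1}^n\Prob(O_i\ne O_i^*)\le\left(\frac1{2n}\sum_{i=1}^n\E\,\mathrm{KL}(P_i\|P)\right)^{1/2}=\left(\frac{\mathcal I(T';\mathcal D_n)}{2n}\right)^{1/2}\le\epsilon .$$

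Next, given all these variables, draw $T^*$ from the conditional law of $\hat T$ given $T'$. Then $(T',T^*)$ is distributed as $(T',\hat T)$ and is independent of $(O_i^*)_{1\le i\le n}$. Finally, draw $O_0=O_0^*$ independently of everything else. For $0\le i\le n$, the triple $(T',T^*,\bX_i^*)$ has the law of $(T',\hat T,\bX_0)$. Lemma \ref{blur} therefore gives $\E|(T^*-T')\bX_i^*|\le3h\epsilon$. Now
$$\rho_h(Z_i,Z_i^*)\le\one_{\{O_i\ne O_i^*\}}+\frac{|(\hat T-T')\bX_i|}h+\frac{|(T^*-T')\bX_i^*|}h .$$
For $i=0$, the right-hand side has expectation at most $6\epsilon$. Its average over $1\le i\le n$ has expectation at most $\epsilon+(3\epsilon+3\epsilon^2)+3\epsilon\le10\epsilon$.
\end{pf}

The number of components may grow with $n$. For instance, if $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$ and $\tau=\lambda_D/2$, then $\kappa_n(h)=\mathcal O(D^2(h^{-1/\alpha}+\log n))$.

\section{Equivalence with sample splitting}
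A coupling controls procedures which depend smoothly on the scores. Arbitrary procedures can be handled as well, provided that the scores themselves are known only up to the scale $h$. Let $\zeta_0,\hdots,\zeta_n$ be independent vectors of $\R^D$, independent of the data, whose coordinates are independent with density $e^{-|t|}/2$. Put
$$\tilde Z_i=(\hat T\bX_i+h\zeta_i,Y_i).$$
The last $m$ pairs are held out for validation, although they took part in the PCA. A {\it trained loss} is any measurable function $\ell(z;z_1,\hdots,z_{n-m})$ with values in $[0,1]$. An example is the error at $z$ of a classifier trained on $z_1,\hdots,z_{n-m}$. The hold-out risk and the true risk are
\begin{align*}
\hat R(\ell)&=\frac1m\sum_{i=n-m+1}^n\ell(\tilde Z_i;\tilde Z_1,\hdots,\tilde Z_{n-m}),\\
R(\ell)&=\E\left[\ell(\tilde Z_0;\tilde Z_1,\hdots,\tilde Z_{n-m})\,\big|\,\mathcal D_n,\zeta_1,\hdots,\zeta_n\right].
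\end{align*}

\begin{pro}\label{valid}
Suppose that Assumption $\mathbf M$ holds, $0<h\le1/2$ and $1\le m\le n$. For every finite family $\mathcal L$ of trained losses,
$$\E\max_{\ell\in\mathcal L}|\hat R(\ell)-R(\ell)|\le4\sqrt{\frac{\kappa_n(h)+\log(2\,\#\mathcal L)}m}.$$
\end{pro}

\begin{pf}{Proposition \ref{valid}}
For $a\in\R^D$, the divergence between the laws of $\zeta_0+a$ and $\zeta_0$ is $\sum_k(|a_k|+e^{-|a_k|}-1)$. This function of $a$ is at most $|a|^2/2$ and is $\sqrt D$-Lipschitz. It is thus at most $u^2/2+\sqrt D\,v$ whenever $|a|\le u+v$ with $u,v\ge0$. By Pinsker's inequality, the total variation distance between the two laws is at most $|a|/2$.

Let $\mathsf P$ be the law of $(\mathcal D_n,T',\tilde Z_1,\hdots,\tilde Z_n)$. Let $\mathsf Q$ be the law under which $\mathcal D_n$ and $T'$ keep their marginals but are independent, and $\tilde Z_i=(T'\bX_i+h\zeta_i,Y_i)$. By the chain rule and Lemma \ref{blur},
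$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\mathcal I(T';\mathcal D_n)+\sum_{i=1}^n\E\left[U_i^2/2+\sqrt D\,V_i\right]\le9\kappa .$$
Let $R'(\ell)$ be the integral of $\ell((T'\bX_0+h\zeta_0,Y_0);\tilde Z_1,\hdots,\tilde Z_{n-m})$ with respect to $(\bX_0,Y_0,\zeta_0)$, and let $F=\max_\ell|\hat R(\ell)-R'(\ell)|$. Under $\mathsf Q$, given $T'$ and the first $n-m$ pairs, $\hat R(\ell)$ is an average of $m$ independent terms with mean $R'(\ell)$. Hoeffding's lemma gives $\E_{\mathsf Q}e^{sF}\le2\,\#\mathcal L\,e^{s^2/(8m)}$ for $s>0$. The entropy inequality $s\E_{\mathsf P}F\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\E_{\mathsf Q}e^{sF}$, optimized in $s$, yields
$$\E F\le\sqrt{\frac{9\kappa+\log(2\,\#\mathcal L)}{2m}}.$$
Finally, the total variation bound gives $\E\max_\ell|R'(\ell)-R(\ell)|\le\E U_0/2\le\sqrt{2\kappa/n}$. The result follows by addition.
\end{pf}

We now turn to the converse. Let $\gamma=(\gamma_j)_{j\ge1}$ be a nonincreasing summable sequence of nonnegative numbers, and put $L_\gamma(h)=\sum_j\log(1+\gamma_j/h)$. Denote by $\mathcal P(\gamma)$ the set of laws of $(\bX,Y)$ for which $\bX$ is centered, satisfies Assumption $\mathbf M$, and has $\lambda_j\le\gamma_j$ for all $j$.

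\medskip
\noindent\textbf{Assumption Set $\mathbf G$}
\begin{itemize}
\item[($\mathbf G1$)] $\gamma_2>0$, and $\gamma_j=0$ for $j>\dim\mathcal F$.
\item[($\mathbf G2$)] $D\ge1$ and $0<\tau\le\min(\gamma_1/2,1/4)$ are fixed.
\item[($\mathbf G3$)] $0<h_n\le1/2$ and $h_n\to0$.
\end{itemize}

The proof of the next proposition is given in Section 5. In its statement and in the theorem which follows, $h=h_n$.

\begin{pro}\label{lower}
Suppose that Assumption Set $\mathbf G$ holds.
\begin{itemize}
\item[$(i)$] If $\limsup L_\gamma(h_n)/n>0$, there is $c>0$ with the following property. For infinitely many $n$, there are a law in $\mathcal P(\gamma)$ and a measurable function $g(z,z')\in[-1,1]$, $2$-Lipschitz for $\rho_{h_n}$ in each argument, such that
$$\E g(Z_0,Z_1)-\E g(Z_2,Z_1)\ge c\quad\mbox{and}\quad\E g(\tilde Z_0,\tilde Z_1)-\E g(\tilde Z_2,\tilde Z_1)\ge c.$$
\item[$(ii)$] Let $J_n=\#\{j\ge2:\gamma_j\ge h_n\}$. If $J_n\to\infty$ and $J_n/n\to0$, there is $c>0$ such that $\sup_{\mathcal P(\gamma)}\delta_n(h_n)\ge c\sqrt{J_n/n}$ for all large $n$.
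\end{itemize}
\end{pro}

We can now state the main result of the paper.

\begin{theo}\label{main}
Under Assumption Set $\mathbf G$, the following are equivalent:
\begin{itemize}
\item[$(i)$] $\sum_{j\ge1}\log(1+\gamma_j/h_n)=o(n)$.
\item[$(ii)$] $\sup_{\mathcal P(\gamma)}\delta_n(h_n)\to0$.
\item[$(iii)$] With $m=\lfloor n/2\rfloor$, $\ \sup_{\mathcal P(\gamma)}\sup_\ell\E|\hat R(\ell)-R(\ell)|\to0$, where $\ell$ ranges over all trained losses.
\end{itemize}
Moreover, if $\gamma_j\asymp j^{-\alpha}$ with $\alpha>1$, $n^\alpha h_n\to\infty$ and $h_n\le(\log n)^{-\alpha}$, then
$$\sup_{\mathcal P(\gamma)}\delta_n(h_n)\asymp\left(nh_n^{1/\alpha}\right)^{-1/2}.$$
\end{theo}

\begin{pf}{Theorem \ref{main}}
On $\mathcal P(\gamma)$ we have $L\le L_\gamma$. By (\ref{kappa}), Theorem \ref{coupling} and Proposition \ref{valid}, statement $(i)$ implies $(ii)$ and $(iii)$.

Suppose that $(i)$ fails, and take $n$, the law and $g$ from Proposition \ref{lower} $(i)$. Define
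$$\Psi(z_0,\hdots,z_n)=\frac1n\sum_{i=1}^ng(z_0,z_i)-\frac1{n(n-1)}\sum_{1\le i\ne k\le n}g(z_k,z_i).$$
The variables $Z_1,\hdots,Z_n$ are exchangeable, so $\E\Psi(Z_0,\hdots,Z_n)\ge c$. The variables $Z_0^*,\hdots,Z_n^*$ are exchangeable, so $\E\Psi(Z_0^*,\hdots,Z_n^*)=0$. Since $\Psi$ is $6$-Lipschitz for the cost which defines $\delta_n$, we get $\delta_n(h_n)\ge c/6$, and $(ii)$ fails. The trained loss $\ell=(1+g(z,z_1))/2$ satisfies $\E[R(\ell)-\hat R(\ell)]\ge c/2$, so $(iii)$ fails too.

Under the last set of conditions, $L_\gamma(h_n)\asymp J_n\asymp h_n^{-1/\alpha}$, and $h_n^{-1/\alpha}$ is $o(n)$ and at least $\log n$. The claim follows from (\ref{kappa}), Theorem \ref{coupling} and Proposition \ref{lower} $(ii)$.
\end{pf}

For the usual spectra, the criterion reads as follows.
\begin{center}
\begin{tabular}{l|l}
Spectrum & Condition $(i)$\\ \hline
finite rank, at least two & $\log(1/h_n)=o(n)$\\
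$\gamma_j\asymp e^{-cj}$, $c>0$ & $\log(1/h_n)=o(\sqrt n)$\\
$\gamma_j\asymp j^{-\alpha}$, $\alpha>1$ & $n^\alpha h_n\to\infty$\\
every summable $\gamma$ & $\liminf nh_n>0$
\end{tabular}
\end{center}
In the last line, sufficiency follows from $hL_\gamma(h)\to0$. For necessity, take a subsequence with $n_kh_{n_k}\le2^{-k}$ and set $\gamma_j=\sum_kh_{n_k}\one_{\{j\le n_k\}}$, so that $L_\gamma(h_{n_k})\ge n_k\log2$.

The converse is a worst-case statement, and its laws depend on $n$. They are bounded, they have $\lambda_1=2\tau$, and only their first score is used. By (\ref{level}), for $D=1$ the theorem therefore also holds for the ordinary first score, without thresholding, on the subclass where $\lambda_1\ge2\tau$. A failure for one fixed law is given in Section 4.

We close the section with a consequence for sums over the projected sample.

\begin{cor}\label{sums}
Suppose that Assumption $\mathbf M$ holds and $0<h\le1/2$. Let $\phi$ be a measurable map from $\R^D\times\R$ to a separable Banach space, with $\|\phi(z)-\phi(z')\|\le\rho_h(z,z')$. Then
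$$\E\left\|\frac1n\sum_{i=1}^n\phi(Z_i)-\E[\phi(Z_0)|\hat T]\right\|\quad\mbox{and}\quad\E\left\|\frac1n\sum_{i=1}^n\phi(Z_i^*)-\E[\phi(Z_0^*)|T^*]\right\|$$
differ by at most $16\sqrt{\kappa_n(h)/n}$. The same holds if both conditional expectations are replaced by one fixed element of the space.
\end{cor}

\begin{pf}{Corollary \ref{sums}}
In the coupling of Theorem \ref{coupling}, the two averages differ by at most $n^{-1}\sum_{i\ge1}\rho_h(Z_i,Z_i^*)$. The two conditional expectations differ by at most $\E[\rho_h(Z_0,Z_0^*)|\hat T,T^*]$.
\end{pf}

As an example, let $K$ be Lipschitz on $[0,1]$ and zero elsewhere, which includes the naive kernel. Let $\hat f_n(w)=(nh^D)^{-1}\sum_iK(|w-\hat T\bX_i|/h)$ be the density estimate of the scores, and let $f_n^*$ be its split-sample version. The function $K(|\cdot|)$ has bounded variation on $\R^D$, so the corollary applies in $L_1(\R^D)$ up to a constant $C=C(D,K)$. For every $f\in L_1(\R^D)$,
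$$\left|\,\E\int|\hat f_n-f|-\E\int|f_n^*-f|\,\right|\le C\sqrt{\frac{\kappa_n(h)}n}.$$
Fix the law, $\tau$ and any $D\ge1$. Since $hL(h)\to0$, the right-hand side is $o((nh^D)^{-1/2})$ as soon as $h^D\log n\to0$. It is then of smaller order than the usual stochastic error.

\section{Regression and classification analysis}
We first consider the estimate (\ref{nw}), under the following conditions.

\medskip
\noindent\textbf{Assumption Set $\mathbf K$}
\begin{itemize}
\item[($\mathbf K1$)] $K:[0,\infty)\to[0,\infty)$ is Lipschitz, vanishes on $[1,\infty)$, and $K(0)>0$.
\item[($\mathbf K2$)] $\|\bX\|\le1$ and $|Y|\le1$.
\end{itemize}

Let $\hat r_n$ be given by (\ref{nw}) with $|\hat T(\bx-\bX_i)|$ in place of $\|\hat\Pi_D(\bx-\bX_i)\|$. It equals $\hat r_n^D$ when $\hat\lambda_D\ge\tau$. With the same projection and infinitely many fresh observations, one would obtain
$$\bar r_n(\bx)=\frac{\int r(\bx')K(|\hat T(\bx-\bx')|/h)\,\mu(\mbox{d}\bx')}{\int K(|\hat T(\bx-\bx')|/h)\,\mu(\mbox{d}\bx')}.$$
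The difference $\hat r_n-\bar r_n$ is the stochastic error of the estimate.

\begin{theo}\label{reg}
Suppose that Assumption Set $\mathbf K$ holds and $0<h\le1/2$. Then
$$\E\int|\hat r_n-\bar r_n|\,\mbox{\rm d}\mu\le C\left(\frac1{\sqrt{nh^D}}+\sqrt{\frac{\log n}n}\right),$$
where $C$ depends only on $D$, $K$ and $\tau$.
\end{theo}

\begin{pf}{Theorem \ref{reg}}
Choose $t_0\in(0,1)$ such that $K\ge K(0)/2$ on $[0,t_0]$. All scores lie in the closed unit ball of $\R^D$. Cut this ball into cells $B$ by a grid of cubes of diameter $t_0h$. There are at most $Ch^{-D}$ cells, and a ball of radius $h$ meets at most $C$ of them. For a continuous function $F$ on the unit ball, put $\|F\|_\square=\sum_B\sup_B|F|$.

For $p\in\{0,1\}$, let $\phi_p(w,y)=y^pK(|\cdot-w|/h)$, with $y$ truncated to $[-1,1]$. Then $\|\phi_p(z)\|_\square\le C$ and $\|\phi_p(z)-\phi_p(z')\|_\square\le C\rho_h(z,z')$. Set
$$\hat F_p=\frac1n\sum_{i=1}^n\phi_p(Z_i)\quad\mbox{and}\quad\bar F_p=\E[\phi_p(Z_0)|\hat T].$$
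Thus $\hat r_n=(\hat F_1/\hat F_0)\circ\hat T$ and $\bar r_n=(\bar F_1/\bar F_0)\circ\hat T$. Let $\hat\nu$ be the image of $\mu$ by $\hat T$. On a cell $B$ we have $\bar F_0\ge K(0)\hat\nu(B)/2$. Hence, for every $F$,
\begin{equation}\label{cover}
\int\frac{|F|}{\bar F_0}\,\mbox{d}\hat\nu\le\frac2{K(0)}\|F\|_\square .
\end{equation}
Since $|\hat F_1|\le\hat F_0$, we also have $|\hat F_1/\hat F_0-\bar F_1/\bar F_0|\le(|\hat F_0-\bar F_0|+|\hat F_1-\bar F_1|)/\bar F_0$. It is therefore enough to bound $\E\|\hat F_p-\bar F_p\|_\square$.

By Corollary \ref{sums}, we may do so for the split sample, at a cost of $C\sqrt{\kappa/n}$. This cost has the required order, by (\ref{kappa}) and $L(h)\le h^{-1}\le h^{-D}$. Condition on $T^*$. Let $\nu^*$ be the image of $\mu$ by $T^*$, and let $B^+$ be the $h$-neighborhood of $B$. The functions $(w,y)\mapsto y^pK(|v-w|/h)$, $v\in B$, are bounded by $C\one_{B^+}(w)$ and are Lipschitz in the parameter $v/h$ with the same constant. The maximal inequality for such classes (van der Vaart \cite{vdV}, Example 19.7 and Corollary 19.35) bounds the expected supremum over $B$ by $C\sqrt{\nu^*(B^+)/n}$. As $\sum_B\nu^*(B^+)\le C$, the Cauchy-Schwarz inequality bounds the sum over $B$ by $C(nh^D)^{-1/2}$.
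\end{pf}

When the first $D$ components determine $r$, this gives consistency under the classical bandwidth conditions, without any density or smoothness.

\begin{cor}\label{cons}
Suppose that Assumption Set $\mathbf K$ holds, that $\lambda_D>\lambda_{D+1}$, and that $r(\bx)$ is a measurable function of $\Pi_D\bx$. If $h_n\to0$ and $nh_n^D\to\infty$, then $\E\int|\hat r_n^D-r|\,\mbox{\rm d}\mu\to0$.
\end{cor}

\begin{pf}{Corollary \ref{cons}}
Take $\tau=\lambda_D/2$. By (\ref{level}) and Theorem \ref{reg}, it suffices to consider $\bar r_n-r$ on the event $\{\hat\lambda_D\ge\tau\}$. Given $\eta>0$, write $r=g\circ\Pi_D+u$, with $g$ Lipschitz and $\int|u|\,\mbox{d}\mu\le\eta$. Apply (\ref{cover}) to $F=\int u(\bx')K(|\cdot-\hat T\bx'|/h_n)\mu(\mbox{d}\bx')$, which has $\|F\|_\square\le C\eta$. This gives
$$\int|\bar r_n-r|\,\mbox{d}\mu\le C\eta+\mbox{Lip}(g)\left(h_n+2\|\hat\Pi_D-\Pi_D\|_{\rm op}\right).$$
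The operator norm is bounded, and it tends to $0$ in probability because $\lambda_D>\lambda_{D+1}$. Let $n\to\infty$ and then $\eta\to0$.
\end{pf}

One might expect the same conclusion for nearest neighbors. For labels in $\{0,1\}$, the $k$-nearest neighbor rule based on a projector $\Pi$ takes a majority vote among the $k$ observations for which $\|\Pi(\bX_0-\bX_i)\|$ is smallest. Ties are broken uniformly at random.

\begin{theo}\label{knn}
Suppose that $\mathcal F$ is infinite-dimensional. Let $0<\varepsilon<1$, and let $(\bar k_n)$ be positive integers with $\bar k_n/n\to0$. There is a law of $(\bX,Y)$, with $\bX$ centered and compactly supported in the unit ball, $\lambda_1>\lambda_2$, and $Y\in\{0,1\}$ a measurable function of $\Pi_1\bX$, such that for every fixed $D\ge1$ and all $1\le k_n\le\bar k_n$:
\begin{itemize}
\item[$(i)$] The error probability of the $k_n$-nearest neighbor rule based on $\hat\Pi_D$ has lower limit at least $1-\varepsilon$. This remains true if $k\le\bar k_n$ and $D\le{\rm rank}\,\Gamma_n$ are chosen from the data in any way.
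\item[$(ii)$] The error probability tends to $0$ if $\hat\Pi_D$ is replaced by $\Pi_D$, by the empirical projector of an independent sample of size $n$, or by the empirical projector of $\bX_0,\hdots,\bX_n$.
\end{itemize}
\end{theo}

The last case of $(ii)$ implies that the leave-one-out error computed on the projected sample tends to $0$ in mean. The failure in $(i)$ is thus invisible to this form of cross-validation. For the same law, the kernel estimate with $D=1$ is consistent by Corollary \ref{cons}.

In the construction, atoms labeled $1$ capture the points of a diffuse part labeled $0$. This device comes from Preiss's example, which shows that the rule without projection is not universally consistent in a Hilbert space (see C\'erou and Guyader \cite{CG} and Collins et al. \cite{CKP}). Here the rule operates in $\R^D$, where Stone's theorem holds. The capture is caused by the PCA, which erases the part of a new point orthogonal to the sample, an effect discussed in \cite{AH}.

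\begin{pf}{Theorem \ref{knn}}
{\it Construction.} Cut the positive integers into consecutive finite blocks $I_1,I_2,\hdots$, whose sizes are chosen below. Let $S$ be a random set which, independently for each $s\ge1$, contains one uniformly chosen point of $I_s$ with probability $1/(s+1)$, and no point of $I_s$ otherwise. It is almost surely infinite. Let $\sigma$ be a symmetric sign, let $\Prob(Y=1)=\varepsilon=1-\Prob(Y=0)$, and let $\Prob(H=s)=2^{-s}$ for $s\ge1$. The variables $S,\sigma,Y,H$ are independent. Put
$$A=S\ \mbox{ if }Y=0,\qquad A=S\cap(I_1\cup\hdots\cup I_{H-1})\ \mbox{ if }Y=1.$$
Almost surely, $Y=1$ if and only if $A$ is finite.

A {\it pattern of depth $s$} is a sign together with a subset of $I_1\cup\hdots\cup I_{s-1}$ having at most one point in each block. There are finitely many such patterns. For each of them, the event that $(\sigma,A)$ equals this pattern, $Y=1$ and $H=s$ has a positive probability, which does not depend on the sizes of $I_s,I_{s+1},\hdots$ Since $\bar k_n=o(n)$, we can proceed inductively. Choose $n_s>n_{s-1}$ (with $n_0=0$) such that, for all $n\ge n_s$, with probability at least $1-1/s$ each of these events occurs at least $\bar k_n$ times among $n$ observations. Then set $\#I_s=2^sn_s$.

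Let $\pi_j=\Prob(j\in A)>0$ and $\theta_j=2^{-j-2}\pi_j$. Define $a_j>0$ by $a_1^2=1/200$ and $a_{j+1}^2=\theta_ja_j^2/4$, so that
\begin{equation}\label{lacunary}
\sum_{j\ge1}a_j^2\le\frac1{100}\quad\mbox{and}\quad\sum_{l>j}a_l^2\le\frac{\theta_ja_j^2}2 .
\end{equation}
With an orthonormal sequence $(\bu_j)_{j\ge0}$, put
$$\bx_A=\bu_0+\sum_{j\in A}a_j\bu_j\quad\mbox{and}\quad\bX=\frac\sigma2\,\bx_A .$$
This variable is centered, has compact support in the unit ball, and has a covariance of infinite rank. Technical Lemma \ref{sep}, applied to the law of $A$, shows that $\lambda_1>\lambda_2$ and that $|\langle\be_1,\bX\rangle|$ determines $A$. Hence $Y$ is the indicator that $|\langle\be_1,\bX\rangle|$ belongs to a certain countable set. Statement $(ii)$ now follows from technical Lemma \ref{exch}.

{\it Proof of $(i)$.} Let $n_s\le n<n_{s+1}$. Denote by $(\sigma_i,A_i)$ the sign and the set of the $i$-th observation, and let $\hat\pi_j=n^{-1}\sum_{i=1}^n\one_{\{j\in A_i\}}$. Consider the following events:
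\begin{itemize}
\item[(a)] every pattern of depth $s$ occurs at least $\bar k_n$ times in the sample;
\item[(b)] $A_0\cap I_s$ is empty;
\item[(c)] no point of $A_0\cap\bigcup_{t>s}I_t$ belongs to $A_1\cup\hdots\cup A_n$;
\item[(d)] no $\hat\pi_j$ lies in the interval $(0,\theta_j)$.
\end{itemize}
The first three fail with probabilities at most $1/s$, $1/(s+1)$ and $\sum_{t>s}n/\#I_t\le2^{-s}$. By Chebyshev's inequality, $\Prob(0<\hat\pi_j<\theta_j)\le4/(n\pi_j)$, and this probability is zero unless $n>1/\theta_j$. So (d) fails with probability at most $\sum_j\min(2^{-j},4/(n\pi_j))$. All these bounds tend to $0$ as $n\to\infty$.

Suppose that the four events occur, and let $1\le D\le{\rm rank}\,\Gamma_n$. Put $A^-=A_0\cap(I_1\cup\hdots\cup I_{s-1})$ and $\bx^-=\sigma_0\bx_{A^-}/2$. By (b) and (c), $\bX_0-\bx^-$ is orthogonal to the whole sample. Therefore $\hat\Pi_D\bX_0=\hat\Pi_D\bx^-$. By (a), the sample contains at least $\bar k_n$ copies of $\bx^-$. For $k\le\bar k_n$, the $k$ nearest neighbors are thus all at distance zero.

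Any such neighbor $\bX_i$ satisfies $\langle\hat\be_1,\bX_i\rangle=\langle\hat\be_1,\bx^-\rangle$. Both $A_i$ and $A^-$ occur in the sample, so by (d) each of their points $j$ has $\hat\pi_j\ge\theta_j$. Lemma \ref{sep}, applied to the empirical law of $A_1,\hdots,A_n$, forces $A_i=A^-$. This set is finite, so $Y_i=1$. The rule therefore answers $1$, simultaneously for all these $k$ and $D$, whereas $\Prob(Y_0=0)=1-\varepsilon$. Finally, for fixed $D$, $\Prob({\rm rank}\,\Gamma_n\ge D)\to1$.
\end{pf}

\section{Proofs}
\subsection{Proof of Lemma \ref{blur}}
{\it Two preliminary bounds.} Let $\Delta=\Gamma_n-\Gamma$. The map $\hat T$ has norm at most one, and each retained eigenvalue is at least $\tau$. Hence, for every $\bx$,
$$\tau|\hat T\bx|\le|\hat T\Gamma_n\bx|\le|\hat T\Gamma\bx|+\|\Delta\bx\|.$$
Suppose that $\bx$ is orthogonal to all the $\be_j$ with $\lambda_j>\tau/2$. Then $\tau^{-k}\|\Gamma^k\bx\|\to0$, and iteration gives
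\begin{equation}\label{neumann}
|\hat T\bx|\le\sum_{k\ge0}\tau^{-k-1}\|\Delta\Gamma^k\bx\|.
\end{equation}
This is the usual Neumann series argument of perturbation theory, applied to one vector. It holds for every sample, so $\bx$ may depend on the data.

Put $\Delta_0=\Delta$ and $\Delta_i=\Delta-n^{-1}\langle\bX_i,\cdot\rangle\bX_i$ for $1\le i\le n$. Each $\Delta_i$ is independent of $\bX_i$. For fixed $\bv$, the vector $\langle\bX,\bv\rangle\bX$ has mean $\Gamma\bv$. By Assumption $\mathbf M$, its variance and its squared mean are both at most $\langle\Gamma\bv,\bv\rangle$. Now $n\Delta_0\bv$ is a sum of $n$ independent centered copies of this vector, and $n\Delta_i\bv$ is a sum of $n-1$ such copies minus $\Gamma\bv$. Consequently,
\begin{equation}\label{var}
\E\|\Delta_i\bv\|^2\le\frac{\langle\Gamma\bv,\bv\rangle}n,\qquad0\le i\le n.
\end{equation}

{\it Definition of $T'$.} Let $t=\tau h\le\tau/2$ and $J=\#\{j:\lambda_j>t\}$. Let $Q$ be the projector on the orthogonal complement of $\be_1,\hdots,\be_J$, and put $J'=\sum_{j>J}\lambda_j/t$. Since $\min(1,x)\log2\le\log(1+x)$,
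\begin{equation}\label{effdim}
J+J'\le\frac{L(t)}{\log2}\le\frac{3\kappa}{2D}.
\end{equation}
With independent standard Gaussian vectors $G_j$ of $\R^D$, define
$$T'\bx=\sum_{j\le J}\langle\bx,\be_j\rangle\left(\hat T\be_j+s_jG_j\right),\qquad s_j^2=\frac{h^2}{n\lambda_j}.$$

{\it Proof of $(i)$.} The mutual information is at most the mean divergence from the conditional law of $(T'\be_j)_{j\le J}$ given $\mathcal D_n$ to any fixed law. Take for the latter the product of the centered Gaussian laws with covariances $(s_j^2+\E|\hat T\be_j|^2/D)I$. This gives
$$\mathcal I(T';\mathcal D_n)\le\frac D2\sum_{j\le J}\log\left(1+\frac{\E|\hat T\be_j|^2}{Ds_j^2}\right).$$
If $\lambda_j\le\tau/2$, then $|\hat T\be_j|\le2\|\Delta\be_j\|/\tau$ by (\ref{neumann}), and (\ref{var}) gives $\E|\hat T\be_j|^2/s_j^2\le4\lambda_j^2/t^2$. If $\lambda_j>\tau/2$, we use $|\hat T\be_j|\le1$ and $\lambda_j\le1$ to get
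$$\E|\hat T\be_j|^2/s_j^2\le n\lambda_j\tau^2/t^2\le4n\lambda_j^2/t^2 .$$
As $\frac12\log(1+4x^2)\le2\log(1+x)$ for $x\geq0$, we conclude that
$$\mathcal I(T';\mathcal D_n)\le2DL(t)+\tfrac12Dd_\tau\log n\le2\kappa .$$

{\it Proof of $(ii)$.} We have $(\hat T-T')\bX_i=\hat TQ\bX_i-\sum_{j\le J}s_j\langle\bX_i,\be_j\rangle G_j$. Apply (\ref{neumann}) to $Q\bX_i$, and separate $\Delta_i$ from the contribution of $\bX_i$ to $\Delta$. This gives the inequality of the lemma with $V_0=0$ and
\begin{align*}
hU_i&=\Big|\sum_{j\le J}s_j\langle\bX_i,\be_j\rangle G_j\Big|+\sum_{k\ge0}\tau^{-k-1}\|\Delta_i\Gamma^kQ\bX_i\|,\\
hV_i&=\frac1n\sum_{k\ge0}\tau^{-k-1}\|\bX_i\|\,\langle\bX_i,\Gamma^kQ\bX_i\rangle\qquad(i\ge1).
\end{align*}
The first term of $hU_i$ has second moment $DJh^2/n$. By independence and (\ref{var}),
$$\E\|\Delta_i\Gamma^kQ\bX_i\|^2\le\frac1n\sum_{j>J}\lambda_j^{2k+2}\le\left(\frac\tau2\right)^{2k}\frac{t^2J'}n .$$
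Minkowski's inequality and (\ref{effdim}) then give
$$\E U_i^2\le\frac{(\sqrt{DJ}+2\sqrt{J'})^2}n\le\frac{5D(J+J')}n\le\frac{8\kappa}n .$$
Finally, Assumption $\mathbf M$ and the Cauchy-Schwarz inequality give $\E[\|\bX\|\langle\bX,\be_j\rangle^2]\le\lambda_j$. Therefore
$$\E\left[\|\bX\|\langle\bX,\Gamma^kQ\bX\rangle\right]\le\sum_{j>J}\lambda_j^{k+1}\le\left(\frac\tau2\right)^ktJ',$$
and $\E V_i\le2J'/n\le3\kappa/(nD)$.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{lower}}
Both parts use laws of the form
\begin{equation}\label{star}
\bX=\sigma b\,(\bu_1+\xi\bu_N),\qquad b=\sqrt{2\tau}\le1/\sqrt2 .
\end{equation}
Here $(\bu_j)$ is orthonormal, $N\ge2$ is a random index, $|\xi|\le1/2$, the pairs $(\xi,N)$ and $(-\xi,N)$ have the same law, and $\sigma$ is an independent symmetric sign. Then $\bX$ is centered, $\|\bX\|\le1$, and $\Gamma$ is diagonal with first entry $2\tau\le\gamma_1$. The law belongs to $\mathcal P(\gamma)$ as soon as
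\begin{equation}\label{member}
b^2\,\E[\xi^2\one_{\{N=j\}}]\le\gamma_j,\qquad j\ge2.
\end{equation}
For the sample on which the PCA is run, put
$$c_j=\frac1n\sum_{i=1}^n\xi_i\one_{\{N_i=j\}},\qquad d_j=\frac1n\sum_{i=1}^n\xi_i^2\one_{\{N_i=j\}},\qquad\Sigma=\sum_{j\ge2}c_j^2 .$$

\begin{lem}\label{arrow}
Suppose that $|\xi|\le a_*\le1/2$ in $(\ref{star})$. Then $\hat\lambda_1\ge2\tau$. There are numbers $\beta$ and $\tilde c_j$, depending on the sample, with $0\le1-\beta\le\Sigma$ and $|\tilde c_j-c_j|\le6a_*^2|c_j|$, such that
$$|\langle\hat\be_1,\bu_1+x\bu_j\rangle|=\beta+x\tilde c_j\qquad\mbox{for all }j\ge2\mbox{ and }|x|\le1/2.$$
\end{lem}

\begin{pf}{Lemma \ref{arrow}}
The matrix of $\Gamma_n/b^2$ has diagonal $(1,d_2,d_3,\hdots)$. Its only other nonzero entries are the $c_j$, in the first row and column. Its largest eigenvalue $\vartheta$ is at least $1$, while $d_j\le1/4$. The eigenvector equations show that $\hat\be_1=\pm\beta(\bu_1+\sum_jv_j\bu_j)$, where
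$$v_j=\frac{c_j}{\vartheta-d_j},\qquad\vartheta=1+\sum_jc_jv_j,\qquad\beta=\Big(1+\sum_jv_j^2\Big)^{-1/2}.$$
Thus $|v_j|\le4|c_j|/3\le2/3$, $\vartheta-1\le4\Sigma/3$ and $1-\beta\le8\Sigma/9$. The stated identity holds with $\tilde c_j=\beta v_j$, because $1+xv_j>0$. Moreover,
$$|\tilde c_j-c_j|=|v_j|\,|\beta-\vartheta+d_j|\le\tfrac43|c_j|\left(\tfrac{20}9\Sigma+d_j\right)\le6a_*^2|c_j|,$$
since $d_j\le a_*^2$ and $\Sigma\le(\sum_j|c_j|)^2\le a_*^2$.
\end{pf}

Below, $h=h_n$, and $w^{(1)}$ denotes the first coordinate of $w\in\R^D$.

\medskip
\noindent{\it Proof of $(i)$.} The law will be such that the presence of an observation in the sample flips one binary digit of its own score.

We work with large $n$, along a subsequence on which $L_\gamma(h)\ge c_0n$ for some $c_0>0$. Since $tL_\gamma(t)\to0$ as $t\to0$, we have $nh\to0$ and $L_\gamma(1/n)=o(n)$. Put $x_j=\min(\gamma_j,1/n)/h$. Then $1+\gamma_j/h\le(1+x_j)(1+n\gamma_j)$, and $x_1=x_2$ because $\gamma_2>0$. It follows that $\sum_{j\ge2}\log(1+x_j)\ge c_0n/3$. Define
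$$\omega_{j,0}=\min(1,x_j),\qquad\omega_{j,l}=\one_{\{16^l\le x_j\}}\quad(l\ge1),\qquad\Omega=\sum_{j\ge2}\sum_{l\ge0}\omega_{j,l}<\infty .$$
As $\log17<3$, we have $\log(1+x_j)\le3\sum_l\omega_{j,l}$, and so $\Omega\ge c_0n/9$.

Let $\eta=1/30$, $a=\sqrt{nh/(\eta b)}$ and $p=\min(\eta/n,1/(2\Omega))$. In (\ref{star}), take
$$\Prob\left(N=j,\ |\xi|=2^la\right)=p\,\omega_{j,l},\qquad j\ge2,\ l\ge0.$$
These events have total probability $q=p\Omega$, with $\min(\eta c_0/9,1/2)\le q\le1/2$. With the remaining probability, let $\xi=0$ and $N=2$. Set $Y=|\xi|$.

Since $x_j\le1/(nh)$, we have $|\xi|\le a_*=a(nh)^{-1/4}$. Both $a_*$ and $a_*^3/a$ are $\mathcal O((nh)^{1/4})$ and tend to $0$. Condition (\ref{member}) holds because
$$b^2pa^2\sum_{l\ge0}4^l\omega_{j,l}\le bh\cdot\tfrac43x_j\le\gamma_j .$$
For $z=(w,y)$ and $z'=(w',y')$, define
$$g(z,z')=\cos\left(\frac{\pi n\,(|w^{(1)}|-|w'^{(1)}|)}{by^2}\right)\quad\mbox{if }y\ge a\mbox{ and }y'=0,$$
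and $g(z,z')=0$ otherwise. This function is $(\pi\eta/h)$-Lipschitz in $w$ and in $w'$. It is therefore $2$-Lipschitz for $\rho_h$ in each argument.

Let $i\in\{0,2\}$. The event $\{Y_i\ge a,Y_1=0\}$ has probability $q(1-q)$. Condition on $\xi_1=0$ and $(\xi_i,N_i)=(x,j)$, where $|x|=2^la$. By Lemma \ref{arrow}, $g(Z_i,Z_1)=\cos(\pi n\tilde c_j/x)$. Now
$$\frac{nc_j}x=\one_{\{i=2\}}+\sum_{2\le k\le n,\ k\ne i}\frac{\xi_k}x\,\one_{\{N_k=j\}}.$$
The terms with $|\xi_k|>|x|$ are even integers. The sum of the other terms has mean absolute value at most $np\sum_{l'\le l}2^{l'-l}\le2\eta$. In the same way, the conditional mean of $n|c_j|$ is at most $a_*+2\eta a_*\le2a_*$. Hence the conditional mean of $n|\tilde c_j-c_j|/|x|$ is at most $12a_*^3/a$, which tends to $0$.

Since $\cos(\pi s)\ge1-\pi|s|$, the conditional means of $g(Z_0,Z_1)$ and of $-g(Z_2,Z_1)$ are both at least $1-2\pi\eta-o(1)$, uniformly in $(x,j)$. Passing from $Z$ to $\tilde Z$ changes each of them by at most $2\pi\eta$, because $\E|\zeta_0^{(1)}|=1$. As $4\pi\eta<1/2$, both differences in the statement are eventually at least $q(1-q)\ge q/2$.

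\medskip
\noindent{\it Proof of $(ii)$.} Write $J=J_n$ and $a=\sqrt{Jh}$. Since $\gamma$ is nonincreasing and summable, $a^2\le J\gamma_{J+1}\to0$. In (\ref{star}), let $N$ be uniform on $\{2,\hdots,J+1\}$, let $\xi=as$ with an independent symmetric sign $s$, and set $Y=sN$. Condition (\ref{member}) holds because $b^2a^2/J\le h$. With $\chi(x)=\max(-1,\min(1,x))$, define
$$\Psi(z_1,\hdots,z_n)=\sum_{j=2}^{J+1}\left|\frac1n\sum_{i:|y_i|=j}\mbox{sign}(y_i)\left[1-\chi\left(\frac{|w_i^{(1)}|-b}{bh}\right)\right]\right|.$$
This function is $\max(4,1/b)$-Lipschitz for the cost which defines $\delta_n$.

We evaluate $\Psi$ under reuse and under splitting at the same time. For the sample whose scores enter $\Psi$, let $n_j=\#\{i:N_i=j\}$ and $p_j=n^{-1}\sum_is_i\one_{\{N_i=j\}}$. Let $p_j^\circ=c_j/a$ be the latter quantity for the sample on which the PCA is run. Under reuse $p^\circ=p$, and under splitting $p^\circ$ is an independent copy of $p$.

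Put $v_i=Js_ip^\circ_{N_i}$. In both cases $\E v_i^2\le2J/n$ for $J\le n$, and $\E\Sigma/h=a^2/(nh)=J/n$. By Lemma \ref{arrow}, the argument of $\chi$ differs from $v_i$ by at most $\Sigma/h+6a^2|v_i|$. Moreover $|\chi(v)-v|\le v^2$, and $n^{-1}\sum_{i:N_i=j}s_iv_i=(Jn_j/n)p_j^\circ$. Therefore
\begin{align*}
\E\Big|\Psi-\sum_j|p_j-p_j^\circ|\Big|&\le\frac{3J}n+6a^2\sqrt{\frac{2J}n}+\sum_j\E\left[\Big|\frac{Jn_j}n-1\Big|\,|p_j^\circ|\right]\\
&\le\frac{4J}n+6a^2\sqrt{\frac{2J}n}=o\left(\sqrt{J/n}\right).
\end{align*}
The second line uses the Cauchy-Schwarz inequality, with $\E(Jn_j/n-1)^2\le J/n$ and $\E(p_j^\circ)^2=1/(nJ)$.

Under reuse, this gives $\E\Psi=o(\sqrt{J/n})$. Under splitting, we use $\E p_j^4\le4/(nJ)^2$. By Jensen's and H\"older's inequalities,
$$\E|p_j-p_j^\circ|\ge\E|p_j|\ge\frac{(\E p_j^2)^{3/2}}{(\E p_j^4)^{1/2}}\ge\frac1{2\sqrt{nJ}},$$
so that $\E\Psi\ge(1/2-o(1))\sqrt{J/n}$. The Lipschitz property of $\Psi$ completes the proof.\hfill$\blacksquare$

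\subsection{Technical lemmas for Theorem \ref{knn}}
\begin{lem}\label{sep}
Let $a_j,\theta_j>0$ satisfy $(\ref{lacunary})$, and let $\nu$ be a probability measure on the subsets of the positive integers. Put $\nu_j=\nu\{A:j\in A\}$. The largest eigenvalue of $\int\langle\bx_A,\cdot\rangle\bx_A\,\nu(\mbox{\rm d}A)$ is simple. If $\bv$ is a corresponding unit eigenvector, then $|\langle\bv,\bx_A\rangle|\ne|\langle\bv,\bx_{A'}\rangle|$ whenever $A\ne A'$ and the smallest point $j$ of their symmetric difference satisfies $\nu_j\ge\theta_j$.
\end{lem}

\begin{pf}{Lemma \ref{sep}}
The operator has trace at most $1.01$, and its quadratic form equals $1$ at $\bu_0$. Its largest eigenvalue $\vartheta$ is thus at least $1$ and simple. The equation $\vartheta\bv=\int\langle\bv,\bx_A\rangle\bx_A\,\nu(\mbox{d}A)$ shows that the component of $\bv$ orthogonal to $\bu_0$ has norm at most $0.11$. After a change of sign, $\langle\bv,\bu_0\rangle\ge0.99$, and $0.9\le\langle\bv,\bx_A\rangle\le1.1$ for every set $A$. The same equation now gives
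$$0.9\,a_l^2\nu_l\le\vartheta a_l\langle\bv,\bu_l\rangle\le1.1\,a_l^2\nu_l,\qquad l\ge1.$$
By (\ref{lacunary}), $\vartheta|\langle\bv,\bx_A-\bx_{A'}\rangle|\ge0.9\,a_j^2\theta_j-1.1\sum_{l>j}a_l^2>0$.
\end{pf}

The last lemma is Stone's argument \cite{Stone}, which requires only exchangeability.

\begin{lem}\label{exch}
Suppose that $\|\bX\|\le1$, that $\lambda_1>\lambda_2$, and that $Y\in\{0,1\}$ is a measurable function of $|\langle\be_1,\bX\rangle|$. Let $D$ be fixed and $k=k_n=o(n)$. For each of the three projectors in Theorem \ref{knn} $(ii)$, the error probability of the $k$-nearest neighbor rule tends to $0$.
\end{lem}

\begin{pf}{Lemma \ref{exch}}
Let $\Pi$ be the projector and $\bv$ the first eigenvector used to form it. In all three cases, the joint law of $(\Pi,\bv)$ and $(\bX_i,Y_i)_{0\le i\le n}$ is invariant under permutations of $\{0,\hdots,n\}$. Also, $|\langle\bv,\be_1\rangle|\to1$ in probability. Given $\eta>0$, choose a Lipschitz function $g$ with $\E\big|Y-g(|\langle\be_1,\bX\rangle|)\big|\le\eta$, and put $\psi_i=\big|Y_i-g(|\langle\bv,\bX_i\rangle|)\big|$. Then $\limsup\E\psi_0\le\eta$ and
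$$|Y_i-Y_0|\le\psi_i+\psi_0+\mbox{Lip}(g)\,\|\Pi(\bX_i-\bX_0)\|.$$
Let $\mathcal N$ be the set of indices of the $k$ nearest neighbors of $\bX_0$. The error probability is at most $2\,\E[k^{-1}\sum_{i\in\mathcal N}|Y_i-Y_0|]$.

In any finite configuration of $\R^D$, the expected number of points having a given point $w$ among their $k$ nearest neighbors is at most $c_Dk$, where $c_D$ depends only on $D$. To see this, cover $\R^D\setminus\{w\}$ by finitely many cones with apex $w$ and angular diameter less than $\pi/3$. In each cone, mark the $k$ points closest to $w$. Every other point of the cone is strictly closer to all of these than to $w$. As for the $m$ other points located at $w$, each selects the given point with probability at most $k/m$. By exchangeability, it follows that $\E[k^{-1}\sum_{i\in\mathcal N}\psi_i]\le c_D\E\psi_0$.

Next, partition the unit ball of $\R^D$ into $M$ sets of diameter at most $t$. At most $Mk$ of the $n+1$ projected points have their $k$-th neighbor farther than $t$. By exchangeability, this happens to $\Pi\bX_0$ with probability at most $Mk/(n+1)\to0$. Since $t$ is arbitrary, the upper limit of the error probability is at most $2(c_D+1)\eta$. Let $\eta\to0$.
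\end{pf}

\begin{thebibliography}{99}
\bibitem{AH} Abrahamsen, T.J. and Hansen, L.K. (2011). A cure for variance inflation in high dimensional kernel principal component analysis, {\it Journal of Machine Learning Research}, {\bf 12}, 2027--2044.

\bibitem{BBW} Biau, G., Bunea, F. and Wegkamp, M.H. (2005). Functional classification in Hilbert spaces, {\it IEEE Transactions on Information Theory}, {\bf 51}, 2163--2172.

\bibitem{BM} Biau, G. and Mas, A. (2010). PCA-kernel estimation, arXiv:1003.5089.

\bibitem{CG} C\'erou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension, {\it ESAIM: Probability and Statistics}, {\bf 10}, 340--355.

\bibitem{CKP} Collins, B., Kumari, S. and Pestov, V.G. (2020). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension, arXiv:2003.00894.

\bibitem{DGL} Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). {\it A Probabilistic Theory of Pattern Recognition}, Springer, New York.

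\bibitem{EIT} Eckstein, S., Iske, A. and Trabs, M. (2023). Dimensionality reduction and Wasserstein stability for kernel regression, {\it Journal of Machine Learning Research}, {\bf 24}, arXiv:2203.09347.

\bibitem{FV} Ferraty, F. and Vieu, P. (2006). {\it Nonparametric Functional Data Analysis: Theory and Practice}, Springer, New York.

\bibitem{FRS} Forzani, L., Rodriguez, D. and Sued, M. (2023). Asymptotic results for nonparametric regression estimators after sufficient dimension reduction estimation, arXiv:2306.10537.

\bibitem{GKKW} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). {\it A Distribution-Free Theory of Nonparametric Regression}, Springer, New York.

\bibitem{Jung} Jung, S. (2017). Adjusting systematic bias in high dimensional principal component scores, arXiv:1708.05026.

\bibitem{LZW} Lee, S., Zou, F. and Wright, F.A. (2010). Convergence and prediction of principal component scores in high-dimensional settings, {\it The Annals of Statistics}, {\bf 38}, 3605--3629.

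\bibitem{MRS} Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates, {\it The Annals of Statistics}, {\bf 40}, 1132--1170.

\bibitem{Marton} Marton, K. (1986). A simple proof of the blowing-up lemma, {\it IEEE Transactions on Information Theory}, {\bf 32}, 445--446.

\bibitem{MR} Moscovich, A. and Rosset, S. (2022). On the cross-validation bias due to unsupervised preprocessing, {\it Journal of the Royal Statistical Society, Series B}, {\bf 84}, 1474--1502.

\bibitem{Neu} Neu, G., Dziugaite, G.K., Haghifam, M. and Roy, D.M. (2021). Information-theoretic generalization bounds for stochastic gradient descent, in {\it Proceedings of the 34th Conference on Learning Theory}.

\bibitem{RZ} Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory, in {\it Proceedings of the 19th International Conference on Artificial Intelligence and Statistics}.

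\bibitem{Sef} Sefidgaran, M., Gohari, A., Richard, G. and \c{S}im\c{s}ekli, U. (2022). Rate-distortion theoretic generalization bounds for stochastic learning algorithms, in {\it Proceedings of the 35th Conference on Learning Theory}.

\bibitem{Stone} Stone, C.J. (1977). Consistent nonparametric regression, {\it The Annals of Statistics}, {\bf 5}, 595--645.

\bibitem{vdV} van der Vaart, A.W. (1998). {\it Asymptotic Statistics}, Cambridge University Press, Cambridge.

\bibitem{XR} Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms, in {\it Advances in Neural Information Processing Systems}, {\bf 30}.
\end{thebibliography}

\end{document}
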